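# Incompressible Models in Vicarious Bayes Learning and a Carathéodory Theorem for Log Canonical Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** A feature map is called vicarious when it keeps the asymptotic Bayes generalization error. Counting parameters suggests how many values such a map needs. We ask whether any function of the number $d$ of parameters is also sufficient. The setting is deterministic maps, polynomial models on a finite data space, and a positive true distribution. For every $d\ge4$ and $N\ge3$, we construct a model on $N$ outcomes whose only vicarious maps are the injective ones. Every other map retains less than the fraction $2/(d-2)$ of the leading coefficient of the error, however small the ball around the true parameter that supports the prior. For the leading coefficient and a sufficiently small ball, dimension four is sharp: $d+1$ feature values always suffice when $d\le3$. They also suffice in any dimension where the model's real and complex log canonical thresholds agree. The reason is a Carathéodory theorem: in $d$ variables, the complex threshold of an ideal at a point is attained by at most $d$ members of any given generating set.

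**Keywords:** Bayes Learning, Feature Selection, Generalization Error, Log Canonical Threshold

## 1 Introduction

The Bayes generalization error of a singular model is determined by the singularities of its Kullback divergence [14]. Its leading coefficient is a real log canonical threshold, which in general differs from half the number of parameters.

Yamazaki [15] asked when the data can be replaced by simpler features without changing the asymptotic error, and named such feature maps *vicarious*. He gave two kinds of results for hidden Markov models (HMMs); see also [16]. The Noetherian property shows that finitely many squared terms of the divergence are enough, with no bound on their number. A comparison of the number of terms with the number of parameters gives a necessary data length, which he notes may be insufficient. The introduction of [15] makes the same count for a general discrete model: identifying $d$ parameters requires at least $d+1$ feature values.

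The present paper determines how far this count is from a sufficient condition when the feature map is chosen in the best possible way. Let us first consider a regular model. We select $d$ outcomes whose probabilities have independent gradients, and merge all the others. The resulting $d+1$ values keep the error near the true parameter. At a singularity the gradients carry too little information, and it is unclear what should replace this argument.

For polynomial models near a true parameter, we obtain the following answers.

1. For $d\ge4$, no function of $d$ is sufficient. There are models on arbitrarily large data spaces in which no two outcomes can be merged (Theorem 1).
2. The complex threshold is always kept by $d+1$ values (Theorem 2). Thus the obstruction comes only from the difference between real and complex parameters.
3. For $d\le3$, the leading coefficient of the error is always kept by $d+1$ values, even when the two thresholds differ (Theorem 3).

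The closest earlier results concern sums of ideals. Locally, $d$ *general linear combinations* of the generators give a reduction of an ideal [9] and hence keep its threshold. A deterministic map on a finite space cannot form such combinations. The summation formulas of Mustață [8], Takagi [12], and Jow and Miller [5] describe the multiplier ideal of a sum through products of all the summands. Theorem 2 shows that $d$ summands at a time are enough. Its proof follows the strategy of [5] with a different complex. For monomials, it follows from Howald's formula [4] and the classical Carathéodory theorem.

Real and complex thresholds can differ in three variables [11], and real exponents are unstable under perturbation [13]. Our construction exploits this kind of instability once for each pair of outcomes. To our knowledge, Theorems 1–3 are new.

Section 2 fixes the setting and lists the known results that we use. Section 3 gives the lower bound, and Section 4 gives the upper bounds. Discussions and the conclusion follow in Sections 5 and 6. Three lemmas are proved in the Appendix.

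## 2 The Bayes Learning and Log Canonical Thresholds

### 2.1 Model Setting

Let the data space be $\{1,\dots,N\}$, and let $p(x|w)$ be polynomial in $w\in\mathbb R^d$ and not constant. The true distribution is $q(x)=p(x|0)$. The parameter set $W$ is a closed ball centered at $0$ on which every $p(x|w)$ is positive. The prior is smooth and positive on $W$. We call this a *polynomial model*.

Put $f_x(w)=p(x|w)-q(x)$. A feature map $\Phi$ is any function on $\{1,\dots,N\}$. The Kullback divergences in the data space and the feature space satisfy

$$H(w)\asymp\sum_x f_x(w)^2,\qquad H_\Phi(w)\asymp\sum_y\Big(\sum_{x:\Phi(x)=y}f_x(w)\Big)^2. \tag{1}$$

Here $\asymp$ and $\lesssim$ denote comparison up to positive constants. With $n$ training data, the generalization errors are [14]

$$G(n)=\frac{\lambda}{n}+o\Big(\frac1n\Big),\qquad G_\Phi(n)=\frac{\lambda_\Phi}{n}+o\Big(\frac1n\Big), \tag{2}$$

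where $\lambda=\sup\{c:\int_W H^{-c}dw<\infty\}$, and $\lambda_\Phi$ is defined from $H_\Phi$ in the same way. We put $\lambda_\Phi=0$ if $H_\Phi\equiv0$. Eq (1) gives $\lambda_\Phi\le\lambda$, as in [15].

**Definition 1** *A feature map is leading-order vicarious if $\lambda_\Phi=\lambda$, that is, if $G_\Phi(n)/G(n)\to1$.*

A vicarious map in the sense of [15] also keeps the term of order $1/(n\ln n)$. Our lower bound applies to both notions. Our upper bounds concern Definition 1.

For a finite family $F$ of real polynomials vanishing at $0$, not all zero, put $|F|^2=\sum_{f\in F}|f|^2$ and

$$\theta_{\mathbb R}(F)=\sup\{c:|F|^{-c}\text{ is integrable near }0\in\mathbb R^d\},$$

$$\theta_{\mathbb C}(F)=\sup\{c:|F|^{-2c}\text{ is integrable near }0\in\mathbb C^d\}.$$

These thresholds depend only on the ideal $(F)$.

Let $F=(f_x)_x$ and $F_S=(f_x)_{x\in S}$. Let $\Phi_S$ keep the outcomes in $S$ and merge the rest, so that it has at most $|S|+1$ values. Since $\sum_xf_x=0$, Eq (1) gives $H_{\Phi_S}\asymp|F_S|^2$. Therefore, for all sufficiently small $W$,

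$$2\lambda=\theta_{\mathbb R}(F),\qquad 2\lambda_{\Phi_S}=\theta_{\mathbb R}(F_S). \tag{3}$$

### 2.2 Known Results

The following facts are needed for the upper bounds. A divisorial valuation $v=\operatorname{ord}_E$ is the order of vanishing along a prime divisor $E$ on a birational model. Its log discrepancy $A(v)$ is one plus the order of the Jacobian along $E$. Its center is the image of $E$. We write $\mathfrak m$ for the ideal of the origin.

**(F1) Resolution formula** [7, 11]. Take a log resolution of $(F)$ defined over $\mathbb R$. Then $\theta_{\mathbb C}$ is the minimum of $A(E)/\operatorname{ord}_E(F)$ over its divisors that meet the fiber over $0$. Also, $\theta_{\mathbb R}$ is the minimum over those having a real point in that fiber. Integrability holds exactly below the threshold. If $\nu$ is the least order at $0$ of a member of $F$, then

$$1/\nu\le\theta_{\mathbb C}(F)\le\theta_{\mathbb R}(F)\le d/\nu. \tag{4}$$

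**(F2) General elements.** If $d\le3$, there is a real polynomial $h\in(F)^4$ with $\theta_{\mathbb R}(h)=\theta_{\mathbb R}(F)/4$. Indeed, take a product of four general real linear combinations of $F$. By Bertini's theorem, the resolution in (F1) also resolves $h$. The new divisors have ratio $1$, which exceeds $\theta_{\mathbb R}(F)/4$.

**(F3) Local vanishing** [7, Section 9.4]. Let $\pi:Y\to X$ be a projective log resolution of an ideal $\mathfrak a$ on a smooth complex variety. Write $\mathfrak a\mathcal O_Y=\mathcal O_Y(-D)$. For rational $c>0$, put $L=\mathcal O_Y(K_{Y/X}-\lfloor cD\rfloor)$. Then $R^i\pi_*L=0$ for $i>0$. The multiplier ideal $\mathcal J(\mathfrak a^c)=\pi_*L$ is the unit ideal exactly where $|\mathfrak a|^{-2c}$ is locally integrable.

**(F4) Approximation** [3]. It holds that $\theta_{\mathbb C}(\mathfrak a+\mathfrak m^r)\le\theta_{\mathbb C}(\mathfrak a)+d/r$.

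**(F5) Connectedness** [6, Theorem 5.48]. In (F3), the union of the divisors $E\subset Y$ with $A(E)\le c\operatorname{ord}_E\mathfrak a$ is connected near each fiber of $\pi$.

**(F6) Inversion of adjunction** [6, Theorem 5.50]. Let $E$ be a smooth divisor on a smooth variety, and let $D$ be an effective $\mathbb Q$-divisor not containing $E$. If $(E,D|_E)$ is klt at $p$, then $v(E+D)\le A(v)$ for every divisorial $v$ whose center contains $p$.

## 3 Models That Cannot Be Compressed

### 3.1 Construction

Fix $d\ge4$ and $N\ge3$. Put

$$J=\binom N2,\qquad K=dJ,\qquad M=(J-1)K.$$

Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. List the vectors $e_b-e_a$ with $a<b$ as $u_1,\dots,u_J$, and put $u_0=e_1-2e_2+e_3$. For $w=(\xi,s,t)\in\mathbb R^{d-2}\times\mathbb R\times\mathbb R$, define

$$\ell_j=s-jt,\qquad \Pi=\prod_{j=1}^J\ell_j,\qquad P_j=(\Pi/\ell_j)^{2K},\qquad g=|\xi|^2+\Pi^2-t^{2M}.$$

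The model is $p(x|w)=1/N+f_x(w)$, where

$$f=\eta\Big(g\,u_0+\sum_{j=1}^JP_j\,u_j\Big). \tag{5}$$

The entries of $f$ sum to zero. We choose $\eta>0$ so small that $p$ is positive on the unit ball.

The real zeros of $g$ lie in thin horns, one around each line $\xi=0,\ \ell_j=0$. Above the $j$th line, the term $P_ju_j$ alone separates these zeros from the true distribution. Merging the $j$th pair of outcomes erases that term.

### 3.2 The Lower Bound

**Theorem 1** *Let $d\ge4$ and $N\ge3$, and let $W$ be any ball of radius at most one centered at $0$. The model (5) has the unique true parameter $0$, and*

$$\lambda=\frac{d-2}{4}+\frac1{2J}. \tag{6}$$

*Every non-injective feature map satisfies*

$$\lambda_\Phi\le\frac12+\frac1{4K}<\frac{2}{d-2}\,\lambda. \tag{7}$$

*In particular, only injective feature maps are vicarious, even to leading order.*

**Proof:** Put $U=|\xi|^2+\Pi^2+(s^2+t^2)^M$. We first show that $|f|\asymp U$.

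The polynomials $P_j$ are nonnegative and homogeneous of degree $2M$. At most one $\ell_j$ vanishes at any $(s,t)\ne(0,0)$. Hence $\sum_jP_j\asymp(s^2+t^2)^M$, and $|f|\lesssim U$.

For the converse, consider the linear form $\beta(z)=\sum_x xz_x$. It satisfies $\beta(u_0)=0$ and $\beta(u_j)\ge1$ for $j\ge1$. Therefore $\sum_jP_j\lesssim|f|$, and Eq (5) then gives $|g|\lesssim|f|$. Since $|\xi|^2+\Pi^2=g+t^{2M}$, we obtain $U\lesssim|f|$. In particular, $f$ vanishes only at $0$.

Next we show that, as $\delta\to0$,

$$\operatorname{Vol}\{U\le\delta\}\asymp\delta^{(d-2)/2+1/J}. \tag{8}$$

The set is contained in $\{|\xi|^2\le\delta,\ \Pi^2\le\delta\}$. In polar coordinates, the area of $\{\Pi^2\le\delta\}$ is

$$\frac{\delta^{1/J}}2\int_0^{2\pi}|\Pi(\cos\phi,\sin\phi)|^{-2/J}d\phi.$$

The integral is finite because the zeros are simple and $J\ge3$. Conversely, since $M\ge J$, the set contains $\{|\xi|^2\le\delta/3,\ s^2+t^2\le\kappa\delta^{1/J}\}$ for a small constant $\kappa>0$. This proves Eq (8), and $H\asymp U^2$ gives Eq (6).

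Now let $\Phi(a)=\Phi(b)$ with $a<b$, and let $u_j=e_b-e_a$. The term $P_ju_j$ cancels in Eq (1). Every other $P_i$ is divisible by $\ell_j^{2K}$. Thus, on $W$,

$$H_\Phi\lesssim g^2+\ell_j^{4K}.$$

For small $\tau>0$, consider the interior point of $W$ given by

$$\xi=(\tau^M,0,\dots,0),\qquad s=j\tau,\qquad t=\tau.$$

There $g=\ell_j=0$ and $\partial g/\partial\xi_1\neq0$, while $\ell_j$ does not depend on $\xi$. Hence $g$ and $\ell_j$ are part of a local coordinate system. It follows that $\operatorname{Vol}\{H_\Phi\le\delta\}\gtrsim\delta^{1/2+1/(4K)}$, which gives the first inequality in Eq (7). The second is equivalent to $K>(d-2)J/4$. **(End of Proof)**

The order $1/d$ in Eq (7) is optimal for small $W$. In any polynomial model, choose $f_x$ of least order at $0$. Eqs (3) and (4) show that the binary map $\Phi_{\{x\}}$ has $\lambda_\Phi\ge\lambda/d$. Thus, in the model (5), a map with $N-1$ values improves on the best binary map by a factor less than $2d/(d-2)$.

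## 4 When $d+1$ Feature Values Are Enough

### 4.1 A Carathéodory Theorem

**Theorem 2** *Let $\mathfrak a_1,\dots,\mathfrak a_N$ be nonzero ideals on a smooth complex variety $X$ of dimension $d\ge1$. Put $\mathfrak a_S=\sum_{i\in S}\mathfrak a_i$. For every rational $c>0$,*

$$\mathcal J\big((\mathfrak a_1+\dots+\mathfrak a_N)^c\big)=\sum_{1\le|S|\le d}\mathcal J(\mathfrak a_S^c). \tag{9}$$

*Consequently, every family $F$ in $d$ variables has a subfamily $F_S$ with $|S|\le d$ and $\theta_{\mathbb C}(F_S)=\theta_{\mathbb C}(F)$.*

**Proof:** Write $I=\{1,\dots,N\}$. By induction, it suffices to prove that

$$\mathcal J(\mathfrak a_I^c)=\sum_{|S|=N-1}\mathcal J(\mathfrak a_S^c)\qquad\text{when }N\ge d+1. \tag{10}$$

Take a common projective log resolution $\pi:Y\to X$ of all $\mathfrak a_S$. For nonempty $S$, let $L_S$ be the sheaf in (F3) for $\mathfrak a_S$, regarded as a sheaf of rational functions. Put $L_\emptyset=\bigcap_iL_{\{i\}}$. The inclusions $L_S\subset L_{S\cup\{i\}}$, with the usual simplicial signs, define a complex

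$$0\to L_\emptyset\to\bigoplus_{|S|=1}L_S\to\dots\to\bigoplus_{|S|=N-1}L_S\to L_I\to0. \tag{11}$$

We check exactness on a stalk. Each $(\mathfrak a_i+\mathfrak a_j)\mathcal O_Y$ is principal there, so by Nakayama's lemma it equals $\mathfrak a_i\mathcal O_Y$ or $\mathfrak a_j\mathcal O_Y$. Hence the stalks of the $L_{\{i\}}$ form a chain. For nonempty $S$, the stalk of $L_S$ is the largest of those with $i\in S$.

Choose a $\mathbb C$-basis of the stalk of $L_I$ adapted to this chain. The complex splits into one summand for each basis vector. For a given vector, let $B$ be the set of $i$ such that $L_{\{i\}}$ does not contain it.

- If $B$ is empty, the summand is the augmented cochain complex of the simplex on $I$, which is exact.
- Otherwise, the summand has one generator for each $S\not\subset B$. It is the kernel of the restriction from the augmented cochain complex of $I$ onto that of $B$. Both are exact, so the kernel is exact.

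By (F3), Eq (11) is therefore a resolution of $L_\emptyset$ by $\pi_*$-acyclic sheaves. Its last term has degree $N-1$. Hence the quotient of the left side of Eq (10) by the right side is $R^{N-1}\pi_*L_\emptyset$. This vanishes because $L_\emptyset$ is coherent and the fibers of $\pi$ have dimension at most $d-1<N-1$.

For the last assertion, let $c<\theta_{\mathbb C}(F)$. The left side of Eq (9) is then the unit ideal at $0$. In a local ring, one of the summands must be the unit ideal. Let $c$ increase to $\theta_{\mathbb C}(F)$, and use that there are finitely many $S$. **(End of Proof)**

**Corollary 1** *Suppose that a polynomial model has $\theta_{\mathbb R}(F)=\theta_{\mathbb C}(F)$. For all sufficiently small $W$, it has a leading-order vicarious map with at most $d+1$ values.*

**Proof:** The set $S$ of Theorem 2 satisfies

$$\theta_{\mathbb R}(F)\ge\theta_{\mathbb R}(F_S)\ge\theta_{\mathbb C}(F_S)=\theta_{\mathbb C}(F)=\theta_{\mathbb R}(F).$$

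Now apply Eq (3). **(End of Proof)**

### 4.2 Models with at Most Three Parameters

Corollary 1 does not settle three variables. For example, $w_1^2+w_2^2+w_3^2$ has $\theta_{\mathbb R}=3/2$ and $\theta_{\mathbb C}=1$. We show that whenever such a gap occurs, a single squared term already determines the real threshold.

We need three lemmas, whose proofs are in the Appendix. A valuation is called *invariant* if complex conjugation fixes it.

**Lemma 1** *Let $P(t,z)$ be a real polynomial such that $P(0,z)$ has a zero of finite order $\nu\ge1$ at $z=0$. Let $b\ge0$ be an integer, and let $0<c'<c<2/\nu$. If $|t|^b|P|^{-c}$ is integrable near $0\in\mathbb R^2$, then $|t|^{2b}|P|^{-2c'}$ is integrable near $0\in\mathbb C^2$. In particular, $\theta_{\mathbb R}(F)=\theta_{\mathbb C}(F)$ when $d\le2$.*

**Lemma 2** *Let $\mathfrak b$ be an ideal generated by real polynomials whose only common complex zero is $0$. There is an invariant divisorial valuation $v$ centered at $0$ with $A(v)=\theta_{\mathbb C}(\mathfrak b)\,v(\mathfrak b)$.*

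**Lemma 3** *Let $h$ be a nonzero real polynomial in three variables. Let $v$ be an invariant divisorial valuation with center $Z\subset\mathbb C^3$ and $c\,v(h)>A(v)$. Let $p$ be a real point of $Z$ near which $|h|^{-c}$ is integrable on $\mathbb R^3$.*

1. *If $Z=\{p\}$, then $c\operatorname{ord}_ph\ge2$.*
2. *If $Z$ is a curve, then $p$ is a singular point of $Z$.*

Lemma 1 uses the root-cluster method of [10]; see also [2, 13] for two variables. Lemma 2 is the standard tie-breaking argument, carried out over $\mathbb R$. We claim no novelty for these two.

**Theorem 3** *If $d=3$ and $\theta_{\mathbb R}(F)>\theta_{\mathbb C}(F)$, then a single member $f\in F$ has $\theta_{\mathbb R}(f)=\theta_{\mathbb R}(F)$. Consequently, for all sufficiently small $W$, every polynomial model with $d\le3$ has a leading-order vicarious map with at most $d+1$ values.*

**Proof:** The second assertion follows from the first, Lemma 1, Corollary 1 and Eq (3). For the first, fix a rational $c$ with $\theta_{\mathbb C}(F)<c<\theta_{\mathbb R}(F)$. Since $F$ is finite, it suffices to find $f\in F$ with $\theta_{\mathbb R}(f)\ge c$.

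*Step 1: Preparation.* Let $\mathfrak b$ be generated by $F$ and the monomials of degree $r$. By (F4), we can take $r$ so large that $\theta_{\mathbb C}(\mathfrak b)<c$ and $3/r<c$. Note that $\theta_{\mathbb R}(\mathfrak b)\ge\theta_{\mathbb R}(F)>c$. Lemma 2 gives an invariant $v$ centered at $0$ with

$$c\,v(\mathfrak b)>A(v). \tag{12}$$

Call a real $\mathbb Q$-divisor, locally written as $\sum c_i\operatorname{div}h_i$, *$\mathbb R$-integrable* at a real point if $\prod|h_i|^{-c_i}$ is integrable on the real points nearby. Take $h\in\mathfrak b^4$ from (F2), and put $\Delta=(c/4)\operatorname{div}h$. Then $\Delta$ is $\mathbb R$-integrable at $0$, and $v(\Delta)>A(v)$.

*Step 2: Following the center of $v$.* Put $X_0=\mathbb C^3$. As long as the center of $v$ on $X_{j-1}$ is a point $p_j$, let $X_j$ be its blow-up, with exceptional plane $E_j\cong\mathbb P^2$. We use the same symbol $E_j$ for later strict transforms. Each $p_j$ is real because $v$ is invariant, so $X_j$ is covered by affine spaces defined over $\mathbb R$. The log discrepancy of $v$ over $X_j$ is a positive integer that decreases at each step. Hence the process stops at some $\pi:X_k\to X_0$ with $k\ge1$.

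For a divisor $\Theta$ on $X_0$, let $\Theta_j$ be its pullback to $X_j$ minus $K_{X_j/X_0}$. This operation is the change of variables in the integral. It preserves $\mathbb R$-integrability over $0$ and the difference $v(\Theta)-A(v)$. The coefficient of $E_j$ in $\Theta_j$ is

$$\operatorname{mult}_{p_j}\Theta_{j-1}-2. \tag{13}$$

Suppose that $\Delta_{j-1}$ is effective. Lemma 3-1, applied in an affine chart, gives $\operatorname{mult}_{p_j}\Delta_{j-1}\ge2$, so $\Delta_j$ is effective. By induction, $\Delta_k$ is effective.

The real points of $E_k$ are Zariski dense, so $\mathbb R$-integrability forces its coefficient in $\Delta_k$ to be less than one. Thus $v\ne\operatorname{ord}_{E_k}$, and the center of $v$ is an irreducible curve $C\subset E_k$ fixed by conjugation. By Lemma 3-2, $C$ has no smooth real point. In particular, $\deg C\ge2$. The other $E_j$ meet $E_k$ in lines or not at all, so none of them contains $C$.

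*Step 3: Choosing the generator.* Among the given generators of $\mathfrak b$, choose $f$ of least order along $E_k$. Put $\Gamma=c\operatorname{div}f$, and let $\gamma_j$ be the coefficient of $E_j$ in $\Gamma_k$. We have $\operatorname{ord}_{E_k}\Gamma\le\operatorname{ord}_{E_k}\Delta$, so $\gamma_k<1$. Eq (12) gives $v(\Gamma)>A(v)$.

Let $D$ be the strict transform of $\operatorname{div}f$ on $X_k$. Let $\mu_j$ be the multiplicity at $p_j$ of its strict transform on $X_{j-1}$. Then $\mu_1\ge\dots\ge\mu_k$, and $D|_{E_k}$ is a plane curve of degree $\mu_k$.

Near a general point of $C$, it holds that $\Gamma_k\le E_k+cD$. By (F6), the coefficient of $C$ in $cD|_{E_k}$ must be at least one. Hence $c\mu_j\ge c\mu_k\ge\deg C\ge2$ for every $j$. Eq (13) reads

$$\gamma_j=c\mu_j-2+\sum_{i<j:\ p_j\in E_i}\gamma_i.$$

Since $p_j\in E_{j-1}$ for $j\ge2$, induction gives

$$0\le\gamma_1\le\dots\le\gamma_k<1. \tag{14}$$

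In particular, $\Gamma_k$ is effective.

*Step 4: The non-integrable locus over $0$ is a tree.* Let $\mathcal I$ be the multiplier ideal of $\Gamma_k$ on $X_k$, and let $V$ be the subscheme that it defines. On a common log resolution, $\Gamma$ and $\Gamma_k$ give the same sheaf $L$ in (F3). Applying (F3) to both and using the Leray spectral sequence, we get $R^i\pi_*\mathcal I=0$ for $i>0$.

We also have $\pi_*\mathcal O_{X_k}=\mathcal O_{X_0}$ and $R^1\pi_*\mathcal O_{X_k}=0$. The long exact sequence therefore shows that

$$\mathcal O_{X_0}\to\pi_*\mathcal O_V\ \text{ is surjective},\qquad R^1\pi_*\mathcal O_V=0. \tag{15}$$

Let $T$ be the reduced fiber of $V$ over $0$. It contains $C$, because $v(\Gamma)>A(v)$. By Eq (14), it contains no $E_j$. By Eq (15) and Stein factorization, it is connected. Thus $T$ is a connected projective curve.

All fibers of $V\to X_0$ have dimension at most one, so $R^2\pi_*$ vanishes on the ideal of $T$ in $V$. Eq (15) then gives $H^1(T,\mathcal O_T)=0$. Hence the components of $T$ are smooth rational curves, and the incidence graph of its components and singular points is a tree. In particular, $C$ is smooth. By Step 2, it has no real point at all.

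*Step 5: The tree has no real point.* Suppose that $p\in T$ is real. Add $p$ to the incidence tree if it is not already a vertex. Conjugation acts on this tree and fixes both $p$ and $C$. It therefore fixes every vertex on the path between them. The neighbor of $C$ on that path is then a real point of $C$, which is impossible.

Thus $\mathcal I$ is the unit ideal at every real point over $0$. By (F1), $\Gamma_k$ is $\mathbb R$-integrable at all these points. Since $\pi$ is proper, $|f|^{-c}$ is integrable near $0\in\mathbb R^3$.

By Eq (4), a monomial of degree $r$ has real threshold at most $3/r<c$. Hence $f$ is a member of $F$. **(End of Proof)**

The number $d+1$ in Corollary 1 and Theorem 3 cannot be lowered. Take a regular model, for which $\lambda=d/2$, and a map $\Phi$ with at most $d$ values. The feature probabilities have a Jacobian of rank at most $d-1$. In suitable linear coordinates,

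$$H_\Phi\lesssim w_1^2+\dots+w_{d-1}^2+w_d^4.$$

Therefore $\lambda_\Phi\le d/2-1/4$.

## 5 Discussions

Theorem 1 limits both arguments of [15] as general principles. The number of squared terms supplied by the Noetherian property cannot be bounded in terms of the number of parameters. The parameter count cannot be made sufficient by replacing $d$ with any larger function of $d$. For $N=2^D\ge4$, the model (5) lives on binary vectors or sequences of length $D$. Then no attribute can be dropped and no sequence can be shortened, although the model may have only four parameters. This is a constructed model, and we make no such claim for HMMs with freely varying transition and output probabilities.

A bound does exist in terms of the degree. If the $f_x$ have degree at most $r$, choose a linear basis among them. This gives a vicarious map with at most $\binom{r+d}{d}$ values. The model (5) has degree $2M<dN^4/2$. For fixed $d\ge4$, the worst-case number of values thus lies between constant multiples of $r^{1/4}$ and $r^d$.

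The upper bounds need a small $W$, even for one parameter. On $W=[-1,1]$, take the vectors $u_j$ of Section 3, a small $\eta>0$, and

$$f(w)=\eta\,w\sum_{j=1}^J\prod_{i\ne j}\Big(w-\frac{i}{J+1}\Big)^2u_j.$$

Applying $\beta$ shows that $|f|\asymp|w|$, so $\lambda=1/2$. Merging the $j$th pair creates a double zero at $j/(J+1)$, so $\lambda_\Phi\le1/4$. This obstruction disappears when the prior is localized, whereas that of Theorem 1 persists in every neighborhood.

Finally, Corollary 1 and Theorem 3 keep the coefficient of $1/n$. We have not determined how many values are needed to keep the coefficient of $1/(n\ln n)$ as well.

## 6 Conclusion

We studied the smallest feature space that keeps the leading Bayes error of a polynomial model near a true parameter. With at most three parameters, $d+1$ values suffice. With four or more, the whole data space can be necessary, whatever its size. By the Carathéodory theorem, more than $d+1$ values can be needed only when the real and complex thresholds differ.

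## Appendix

### Proof of Lemma 1

Substituting a power $t^e$ for $t$ replaces $b+1$ by $e(b+1)$ in both integrals; on the real side we use only $t>0$. By the Weierstrass and Puiseux theorems, we may therefore assume that, up to a unit,

$$P=\prod_{i=1}^{\nu}\big(z-\alpha_i(t)\big).$$

Here the $\alpha_i$ are holomorphic and vanish at $0$. Conjugation of the coefficients permutes them.

Fix a root $\alpha$, put $o_i=\operatorname{ord}(\alpha-\alpha_i)\in[1,\infty]$, and define

$$\psi(\rho)=b+1+\rho-c\sum_i\min(\rho,o_i).$$

We claim that $\psi>0$ on $[0,\infty)$. Otherwise, let $\rho_0>0$ be its first zero. The slope just to the left of $\rho_0$ is negative. Hence more than $1/c>\nu/2$ indices satisfy $o_i\ge\rho_0$. The same count holds for the conjugate root $\bar\alpha$. The two sets of indices intersect, so $\operatorname{ord}(\alpha-\bar\alpha)\ge\rho_0$.

Consider the real region where $t>0$ is small and $|z-\operatorname{Re}\alpha(t)|\le t^{\rho_0}$. There $|z-\alpha_i|\lesssim t^{\min(\rho_0,o_i)}$ for every $i$. The real integral is thus at least a constant times $\int_0^\varepsilon t^{\psi(\rho_0)-1}dt=\infty$. This contradiction proves the claim.

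Now consider the complex region in which $\alpha(t)$ is a root nearest to $z$. There

$$|z-\alpha_i|\ge\max\big(|z-\alpha|,\ |\alpha-\alpha_i|/2\big).$$

Put $T=-\ln|t|$ and $R=-\ln|z-\alpha|$. The claim, with $\rho=R/T$, gives

$$c\sum_i\min(R,o_iT)\le(b+1)T+R.$$

Hence the complex integral over this region is at most a constant times

$$\int_0^\infty\!\!\int_0^\infty\exp\big[-2(1-c'/c)\{(b+1)T+R\}\big]\,dT\,dR<\infty.$$

Summing over the roots proves the first assertion.

For $d=2$, take $h$ from (F2). Choose real linear coordinates such that $h(0,z)$ has order $\nu=\operatorname{ord}_0h$. By Eq (4), $\theta_{\mathbb R}(h)\le2/\nu$. The first assertion with $b=0$ then gives $\theta_{\mathbb C}(h)\ge\theta_{\mathbb R}(h)$. Since $h\in(F)^4$,

$$\theta_{\mathbb C}(F)\ge4\theta_{\mathbb C}(h)\ge4\theta_{\mathbb R}(h)=\theta_{\mathbb R}(F).$$

The reverse inequality and the case $d=1$ follow from Eq (4). **(End of Proof)**

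### Proof of Lemma 2

Take a log resolution $\pi:Y\to\mathbb A^d$ of $\mathfrak b$ over $\mathbb R$, composed of blow-ups over the origin. Let $E_i$ be the $\mathbb R$-irreducible exceptional divisors. They are smooth. Put $A_i=A(E_i)$ and $n_i=\operatorname{ord}_{E_i}\mathfrak b>0$.

There is an effective divisor $Q=\sum q_iE_i$ such that $-Q$ is $\pi$-ample. Ampleness is an open condition, so we may make the ratios $q_i/n_i$ pairwise distinct. After scaling, $Q$ is integral and $\mathcal O_Y(-Q)$ is relatively globally generated. Then $\mathfrak q=\pi_*\mathcal O_Y(-Q)$ is an ideal defined over $\mathbb R$ with $\mathfrak q\mathcal O_Y=\mathcal O_Y(-Q)$.

For large $l$, the threshold of $\mathfrak b^l\mathfrak q$ is

$$\min_i\frac{A_i}{ln_i+q_i}=\min_i\frac{A_i/n_i}{l+q_i/n_i}.$$

This minimum is attained at exactly one index $i$, and that index also minimizes $A_i/n_i$. By (F5), applied at this threshold, the complexification of $E_i$ is connected. Being smooth, it is irreducible. Its valuation is invariant and has the required ratio. **(End of Proof)**

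### Proof of Lemma 3

Fix a rational $c'<c$ with $c'v(h)>A(v)$.

We use the following slicing fact. Let $\Theta$ be a $\mathbb Q$-divisor on $\mathbb C^3$, not necessarily effective, with $v(\Theta)>A(v)$. Suppose that the center of $v$ is a curve on which a coordinate $s$ is not constant. Then, for all but finitely many $s_0$, the restriction of $\Theta$ to the plane $s=s_0$ fails to be complex integrable at every point of the center in that plane.

To see this, take a log resolution containing the divisor of $v$. By generic smoothness, it restricts to a log resolution of all but finitely many of the planes, with the same discrepancies. The divisor of $v$ maps onto the center, which proves the fact.

*Assertion 2.* Suppose that $p$ is a smooth point of the curve $Z$. Since $Z$ is defined over $\mathbb R$, its real points near $p$ form an arc parametrized by one of the coordinates, say $s$. By Fubini's theorem, for almost every real $s_0$ near $s(p)$, the restriction of $h$ to $s=s_0$ has real threshold at least $c$ at the point of the arc. By the slicing fact, its complex threshold there is at most $c'$ for all but finitely many $s_0$. This contradicts the last assertion of Lemma 1.

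*Assertion 1.* Put $\nu=\operatorname{ord}_ph\ge1$, and suppose that $c\nu<2$. Choose real affine coordinates $(w_1,w_2,z)$ centered at $p$ such that $h(0,0,z)$ has order $\nu$.

The restriction of a divisorial valuation to a subfield is trivial or a positive multiple of a divisorial valuation [1, Lemma 4.1]. Here $v(w_1),v(w_2)>0$. Thus the restriction to $\mathbb C(w_1,w_2)$ gives an invariant divisorial valuation centered at the origin of the plane. Its divisor is reached by blowing up its successive centers, all of which are real points by invariance.

A chart of the last blow-up gives a real birational morphism

$$\sigma:(s,t)\mapsto(w_1,w_2)$$

of affine planes, in which that divisor is $t=0$. We have $\sigma(s,0)=0$. The Jacobian of $\sigma$ is $t^b a(s,t)$, where $b\ge0$ and $a(s,0)\not\equiv0$.

In the space of $(s,t,z)$, the center of $v$ is the line $t=z=0$. Indeed, $v(t)$ and $v(z)$ are positive, and $v$ is zero on every nonzero polynomial in $s$. Put $P_s(t,z)=h(\sigma(s,t),z)$, and apply the slicing fact to

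$$\Theta=c'\operatorname{div}h(\sigma(s,t),z)-\operatorname{div}(t^ba).$$

It shows that $|t|^{2b}|P_s|^{-2c'}$ is not integrable near $0\in\mathbb C^2$, for all but finitely many $s$.

On the other hand, the change of variables and Fubini's theorem show that $|t|^b|P_s|^{-c}$ is integrable near $0\in\mathbb R^2$ for almost every real $s$. Since $P_s(0,z)=h(0,0,z)$ has order $\nu$ and $c\nu<2$, this contradicts Lemma 1. **(End of Proof)**
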